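# Inferability of Shortest Formulas for Elementary Real-Valued Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the inference of elementary functions with arbitrary real coefficients from numerical data with error bounds. No machine converges to an algorithm for each such function, but a machine can converge to a formula whose coefficients are left open. We determine, for every choice of basic functions, whether it can converge to a *shortest* such formula. In measuring length, a sine together with its phase counts as one operation.

A computable machine finds a shortest formula unless the sine is available together with a square root or arcsine that may reach an end point of its domain. In particular it succeeds for the full class of analytic elementary formulas, with unbounded coefficients and arbitrarily nested sines. In all remaining cases every machine, computable or not, must sometimes settle on a formula exponentially longer than necessary. This bound is attained for the exponential, sine and square root. If an inverse trigonometric function is also available, no function of the optimal length bounds the loss.

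## 1 Introduction

A quantitative law consists of a formula and some real constants, and it has to be found from inexact measurements. Hirowatari and Arikawa [12] modelled this task as identification in the limit [11] from interval data. They proved that every recursively enumerable set of recursive real-valued functions on a rational interval is inferable.

Their principal application [12, Theorem 6] concerns all elementary functions with recursive real coefficients. It is not correct as stated: the recursive reals cannot be recursively enumerated, and already the constant functions are not inferable (Proposition 2). Later work on this model [2, 13, 14] compares identification criteria for machines that output algorithms. Exact identification of that kind cannot cover arbitrary real coefficients, since there are only countably many algorithms.

We therefore ask the machine to identify the formula exactly, and the coefficients only to increasing accuracy. Finding *some* correct formula is easy. One enumerates formulas together with bounds on their coefficients and discards those that the data contradict. But the result may contain any amount of redundancy. One would like a shortest formula, as in symbolic regression [3].

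For this the machine must eventually abandon every shorter formula, although the data may never contradict it. Indeed, analytic elementary formulas of one bounded size approximate every continuous function on $[0,1]$ [16]. Moreover, the unrestricted sine makes basic questions about elementary expressions undecidable [17], and it lies outside every o-minimal structure.

We show that the answer depends on the end points of the domains of $\sqrt u$ and $\arcsin u$. Call these two functions *singular* when the end points are admitted, as they are in [12]. If a shortest formula for the target has size $s$, the best size that a machine can guarantee is as follows.

| Available basic functions | Size that can be guaranteed |
|---|---|
| no sine, or no singular function | exactly $s$ |
| sine and a singular function, no inverse trigonometric function | at least $2^{\Omega(s)}$, and $2^{\Theta(s)}$ for $\{\exp,\sin,\sqrt{\ }\}$ |
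| sine, a singular function and an inverse trigonometric function | no function of $s$ |

The upper bounds are achieved by computable machines and use no unproved conjecture. The lower bounds hold for arbitrary machines.

Inference of minimal and nearly minimal programs on the natural numbers goes back to Freivalds [10] and Chen [5]. For real parameters, the standard positive example is the identification of the terms of a polynomial [15]. Our category argument is of the kind used in hypothesis testing in the limit [4, 6, 7], and our short formulas in the lower bounds use the staircase and irrational winding of Yarotsky [18]. The upper bounds use the growth theorem of van den Dries and Miller [9], from which the sine-free case follows quickly. The main contribution is the treatment of the sine. We correct an extremely good approximation so that it becomes exact on a tiny interval, and then determine how far exactness propagates.

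Section 2 fixes the hypotheses and their size. Section 3 passes from approximate to exact expressions. Section 4 introduces the machines, and Section 5 proves the classification. Section 6 treats coefficients, measurements of fixed precision and the remaining questions.

## 2 Elementary Functions and Their Forms

Throughout, $I=[0,1]$, $\|\cdot\|$ is the supremum norm on $I$, and vectors carry the maximum norm.

The *gates* are the seven functions
$$1/u,\quad e^u,\quad \log u,\quad \sin u,\quad \arctan u,\quad \sqrt u,\quad \arcsin u$$
on their natural real domains, together with the *open versions* of the last two, restricted to $(0,\infty)$ and $(-1,1)$. The gates $\sqrt u$ on $[0,\infty)$ and $\arcsin u$ on $[-1,1]$ are *singular*. Every other gate is analytic on an open domain and is called *regular*. A *library* is a set of gates.

**Definition 1** *Let $B$ be a library. A $B$-form $F$ is a finite acyclic circuit with one output. Each source is labelled by $x$ or by a coefficient symbol of its own. Each other node applies $+$, $\times$, negation or a gate of $B$ to earlier nodes. Each sine node has a further coefficient $\phi$ of its own, called its phase, and computes $\sin(u+\phi)$.*

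*The size $|F|$ is the number of nodes. The form is a formula if the circuit is a tree, and it is regular if it has no singular gate.*

Thus $F$ has at most $|F|$ coefficients, and there are finitely many forms of each size. We write $F(x;a)$ for the output at the real coefficient vector $a$.

**Definition 2** *A form $F$ expresses $h:I\to\mathbb R$ if there is a vector $a$ such that, for every $x\in I$, all nodes are defined and $F(x;a)=h(x)$. The function $h$ is $B$-elementary if some $B$-form expresses it. The least size of such a form is $\mathrm{size}_B(h)$.*

With the seven original gates and recursive coefficients, these are the elementary functions of [12]. All our theorems hold, with the same proofs, if only formulas are admitted both as hypotheses and in the definition of $\mathrm{size}_B$.

*Definable* means definable with real parameters in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and all restricted analytic functions. Put $e_0(t)=t$ and $e_{k+1}(t)=\exp e_k(t)$. We use elementary dimension theory [8] and the following result.

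**Fact 1** (van den Dries and Miller [9]) *The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal, and every definable function of one variable is eventually bounded by some $e_k$. Hence every positive definable function $\mu$ on a half-line satisfies $\mu(t)\ge 1/e_k(t)$ for some $k$ and all large $t$.*

A function on $I$ is *tame* if it is continuous and definable. All gates except the sine are definable, and so is the sine on each bounded interval. Hence every single elementary function on $I$ is tame. The family of all functions expressed by a form with sines need not be definable.

## 3 Approximate and Exact Expressions

For a gate $\gamma$ and a real $t\ge2$, define a closed subset $D_\gamma(t)$ of its domain:

- $\{u:|u|\ge1/t\}$ for $1/u$;
- $[1/t,\infty)$ for the logarithm and the open square root;
- $[-1+1/t,\,1-1/t]$ for the open arcsine;
- the whole domain for the other gates.

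We extend $\gamma$ from $D_\gamma(t)$ to a continuous function $\gamma_t$ on $\mathbb R$. For $1/u$ we take $u/\max(u^2,t^{-2})$. Otherwise we apply $\gamma$ to the nearest point of $D_\gamma(t)$.

Let $v_t(x;a)$ be the value of the node $v$, and $F_t(x;a)$ the output, when every $\gamma$ is replaced by $\gamma_t$. For continuous $h$ put
$$\mathrm{err}_t(x;a)=|F_t(x;a)-h(x)|+\sum \mathrm{dist}\bigl(u_t(x;a),D_\gamma(t)\bigr),$$
where the sum runs over the nodes that apply a gate $\gamma$ to a node $u$. Put
$$d_F(t;h)=\min_{|a|\le t}\ \max_{x\in I}\ \mathrm{err}_t(x;a).$$
By compactness of $I$,
$$F\text{ expresses }h\iff d_F(t;h)=0\text{ for some }t\iff d_F(t;h)=0\text{ for all large }t.\tag{1}$$

Consider sequences $(r_t)$ indexed by an infinite set $T$ of integers $t\ge2$. Such a sequence is *moderate* if $|r_t|\le e_k(t)$ eventually for some $k$. It is *negligible* if $|r_t|\le1/e_k(t)$ eventually for every $k$. Moderate sequences are closed under sums, products and $\exp$. Negligible sequences are closed under sums, fixed positive powers of the absolute value, and multiplication by moderate sequences.

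For arguments of moderate size, each $\gamma_t$ has a moderate bound and a moderate Hölder constant for the exponent $1/2$. Induction on the nodes gives a moderate $M_t$ such that
$$|v_t(x;a)|\le M_t,\qquad |v_t(x;a)-v_t(x';a')|\le M_t\bigl(|x-x'|+|a-a'|\bigr)^{2^{-|F|}}\tag{2}$$
for all nodes $v$, all $x,x'\in I$ and all $|a|,|a'|\le t+1$.

**Definition 3** *A form $F$ approaches $h$ if $d_F(t;h)$ is negligible along some infinite set $T$. In that case $a_t$, for $t\in T$, denotes a vector attaining the minimum in $d_F(t;h)$.*

This is much stronger than being a uniform limit of functions expressed by $F$, because it relates the error to the size of the coefficients.

**Proposition 1** *Let $F$ approach a tame function $h$, and let $\xi\in[0,1)$. For all large $t\in T$ there are a vector $b_t$ and a nondegenerate interval $J_t\subseteq I$ with left end point $\xi$ such that $b_t-a_t$ is negligible and*
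$$\mathrm{err}_t(x;b_t)=0\qquad(x\in J_t).$$
*If $F$ has no sine and $\xi=0$, we may take $J_t=I$.*

**Proof.** Put $J_t=[\xi,\xi+1/e_l(t)]$. By (2) we can fix $l$ so that, for large $t$, the argument of every sine in $F_t(\cdot;a_t)$ varies by at most $1$ on $J_t$. In the sine-free case with $\xi=0$, put $J_t=I$ instead.

Write $a=(c,\phi)$, where $\phi$ lists the phases. We replace each phase $\phi_v$ by an angle $\psi_v\in[-\pi,\pi]$, which stands for the whole argument of the sine at $\xi$. Let $K_t$ be the compact box of all $w=(c,\psi)$ with $|c|\le t$. For $x\in J_t$ define *local values* $\hat v_t(x;w)$ in the same way as $v_t$, except that a sine node $v$ with input node $u$ receives the value
$$\hat v_t(x;w)=\sin\Bigl(\psi_v+\mathrm{cut}\bigl(\hat u_t(x;w)-\hat u_t(\xi;w)\bigr)\Bigr).$$
Here $\mathrm{cut}$ is the nearest-point map onto $[-2,2]$. The local values also satisfy estimates of the form (2).

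Let $\lambda(t,w)$ be the maximum over $J_t$ of the error formed with the local values. It is continuous in $w$. Every sine now has its argument in $[-\pi-2,\pi+2]$, so $\lambda$ is definable jointly in $w$ and the real variable $t$. Let $Z_t=\{w\in K_t:\lambda(t,w)=0\}$. For each $k$ put
$$\mu_k(t)=\min\Bigl(\{1\}\cup\{\lambda(t,w):w\in K_t,\ \mathrm{dist}(w,Z_t)\ge1/e_k(t)\}\Bigr),$$
where the distance to the empty set is infinite. This function is definable, and it is positive by compactness. By Fact 1, $1/\mu_k$ is moderate.

For $a_t=(c,\phi)$, choose $\psi_v\equiv u_t(\xi;a_t)+\phi_v \pmod{2\pi}$ and let $w_t=(c,\psi)$. By the choice of $J_t$ and induction on the nodes, $\hat v_t(x;w_t)=v_t(x;a_t)$ on $J_t$. So $\lambda(t,w_t)$ is negligible, and for every $k$ it is eventually smaller than $\mu_k(t)$. It follows that $Z_t$ is nonempty for large $t\in T$, and that a point $w'_t=(c',\psi')$ of $Z_t$ nearest to $w_t$ differs negligibly from $w_t$.

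The local values at $w_t$ and $w'_t$ then differ negligibly, so $\mathrm{cut}$ is inactive at $w'_t$ too. Put $b_t=(c',\phi')$, where
$$\phi'_v=\phi_v+(\psi'_v-\psi_v)-\bigl(\hat u_t(\xi;w'_t)-\hat u_t(\xi;w_t)\bigr).$$
Then $b_t-a_t$ is negligible, and $\hat u_t(\xi;w'_t)+\phi'_v\equiv\psi'_v\pmod{2\pi}$. Induction on the nodes gives $v_t(x;b_t)=\hat v_t(x;w'_t)$ on $J_t$. Since $w'_t\in Z_t$, the error vanishes there. □

**Theorem 1** *Let $F$ be regular or sine-free, and let $h$ be tame. If $F$ approaches $h$, then $F$ expresses $h$.*

**Proof.** Apply Proposition 1 with $\xi=0$. This settles the sine-free case, so let $F$ be regular.

We claim that, for large $t\in T$, each node has a true value $v(x;b_t)$ on all of $I$, and that this value is uniformly negligibly close to $v_t(x;b_t)$. We use induction on the nodes. For arithmetic nodes the claim follows from the bound in (2).

Let $v$ apply a gate $\gamma$ to $u$. By (2) and the choice of $a_t$, the number $u_t(x;b_t)$ is negligibly close to a point $p\in D_\gamma(t)$. By induction so is $u(x;b_t)$, which therefore lies in $D_\gamma(2t)$. Thus $v(x;b_t)$ is defined. Since $\gamma_{2t}(p)=\gamma_t(p)$, the Hölder bounds for $\gamma_{2t}$ and $\gamma_t$ complete the induction. At a sine node the same argument applies with the phase added.

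Hence the functions $F(\cdot;b_t)$ are analytic on $I$ and converge uniformly to $h$. Any two of them agree with $h$ on a common interval $[0,r]$ with $r>0$. By the identity theorem they are all the same function, and that function is $h$. □

When sines and singular gates occur together, analytic continuation no longer determines the function. For one such library we can bound the loss. We use the formulas
$$|u|=\sqrt{u\times u},\qquad \max(u,v)=\tfrac12(u+v+|u-v|),\qquad \mathrm{clip}(u)=\tfrac12(1+|u|-|u-1|),\tag{3}$$
and similarly for $\min$. Thus $\mathrm{clip}$ is the nearest-point map onto $[0,1]$.

**Theorem 2** *Let $B=\{\exp,\sin,\sqrt{\ }\}$. There is an integer $C\ge2$ such that, if a $B$-form of size $s$ approaches a $B$-elementary function $h$, then $h$ is expressed by a $B$-formula of size at most $C^s$.*

**Proof.** It suffices to construct a formula of depth $O(s)$, with an absolute implied constant. We use the following observation, which follows by induction on the depth.

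(P) A function given on an interval by a $B$-form of depth $\kappa$ is, on each side of each point $z$, a convergent power series in $|x-z|^{1/2^\kappa}$.

*Step 1: boundedly many coefficient vectors suffice.* Let the approaching form $F$ have $n\le s$ square root nodes. For complex $x$ and $a$, choosing either complex root at each of these nodes gives $2^n$ outputs, counted with multiplicity. Let $\Pi(x,y;a)$ be the monic polynomial in $y$ with these roots.

The function $\Pi$ is entire in $(x,y,a)$. To see this, regard the values of the square root nodes as independent variables, so that $y$ minus the output is entire. Eliminate these variables from last to first. If $\Phi(w)$ is entire, then $\Phi(w)\Phi(-w)$ is an entire function of $w^2$, and we substitute the argument of the node for $w^2$.

By (P), $h$ is analytic on open intervals $P_1,\dots,P_M$ that cover all but finitely many points of $I$. Proposition 1, applied at a point of $P_i$, gives vectors $b^i_t$ negligibly close to $a_t$ such that
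$$\Pi(x,h(x);b^i_t)=0$$
on a subinterval of $P_i$, and hence on all of $P_i$. So $h|_{P_i}$ is algebraic over the field of meromorphic functions on $\mathbb C$. Its monic minimal polynomial $m_i(x,y)$ divides $\Pi(x,y;b^i_t)$ for all large $t\in T$.

Choose $x_*\in\mathbb C$ that is neither a pole of a coefficient of some $m_i$ nor a zero of the resultant of two distinct $m_i$. Distinct $m_i$ then have disjoint sets of roots at $x_*$. If $y$ is one of these roots, then $\Pi(x_*,y;b^i_t)=0$ for the corresponding $i$. The function $\Pi(x_*,y;\cdot)$ has a moderate bound on the complex polydisc of radius $t+2$. Cauchy's estimate therefore gives $\Pi(x_*,y;a_t)\to0$.

A monic polynomial of degree $2^n$ whose value at $y$ has modulus $\varepsilon$ has a root within $\varepsilon^{1/2^n}$ of $y$. Hence there are at most $2^n$ such numbers $y$, and at most $2^n$ distinct $m_i$. Choose one vector $b^i_t$ for each distinct $m_i$. We obtain at most $2^n$ real vectors $b$ such that, for every $x\in I$, the value $h(x)$ is a root of one of the polynomials $\Pi(x,\cdot\,;b)$. The end points of the $P_i$ are included by continuity.

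*Step 2: real formulas for the roots.* We compute the real and imaginary part of every node. For arithmetic, $\exp$ and $\sin$ this takes constant depth over $B$. The square roots of $p+iq$ are among the four numbers
$$\pm\sqrt{(\rho+p)/2}\ \pm\ i\sqrt{(\rho-p)/2},\qquad \rho=\sqrt{p^2+q^2}.$$
Fix one of the vectors $b$ and both signs at every square root node, and take the real part of the output. This gives $L\le8^n$ formulas of depth $O(s)$, defined on all of $\mathbb R$. At each point of $I$, one of them equals $h$.

Substitute $\mathrm{clip}(x)$ for $x$ in these formulas and in $h$. All functions are now defined on $\mathbb R$ and constant on each side of $I$. There is a sorting network of depth $O(\log L)$ on $L$ inputs [1]. So by (3) we may assume that the formulas satisfy $G_1\le\dots\le G_L$ and still have depth $O(s)$. Put
$$\Delta_r=G_{r+1}-G_r,\qquad f_r=\min\bigl(\Delta_r,\max(0,h-G_r)\bigr).$$
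Then $h=G_1+\sum_{r<L}f_r$, and at each point $f_r$ equals $0$ or $\Delta_r$. A balanced sum adds depth $O(s)$, so it remains to express each $f_r$ in depth $O(s)$.

The function $F_t(\cdot;a_t)$ has a $B$-formula of depth $O(s)$, since its truncated square root is $\sqrt{\max(0,u)}$. Substituting it for $h$ shows that $f_r$ is a uniform limit on $\mathbb R$ of formulas of depth $O(s)$.

*Step 3: exact selection.* Drop the index $r$. By (P), the set $\{\Delta>0\}$ has finitely many components. By continuity, either $f\equiv0$ or $f\equiv\Delta$ on each of them. Let $\kappa$ be the depth of $\Delta$, let $p=2^{\kappa+1}$, and put
$$R^\pm(x)=\Bigl(\max\bigl(0,\ \Delta(x\pm\Delta(x)^p)-\Delta(x)\bigr)\Bigr)^{1/(2p)}.$$
Repeated squaring and repeated square roots give these functions depth $O(s)$.

Let $z$ be a finite left end point of a component, and let $x=z+u$ with $u\downarrow0$. By (P), $\Delta(x)\sim Au^\alpha$ and $\Delta'(x)\sim\alpha\Delta(x)/u$, where $A>0$ and $\alpha\ge2^{-\kappa}$. Hence $\Delta(x)^p=O(u^2)$, and the mean value theorem gives
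$$\Delta(x\pm\Delta(x)^p)-\Delta(x)\sim\pm\frac{\alpha}{u}\,\Delta(x)^{p+1}.$$
So $R^+\ge\Delta$ and $R^-=0$ just inside a left end point. Symmetrically, $R^-\ge\Delta$ and $R^+=0$ just inside a right end point. Choose $\eta>0$ so that these statements hold within distance $\eta$ of the end points, and so that all components are longer than $3\eta$.

Choose $\varepsilon>0$ such that $\Delta\ge3\varepsilon$ at every point of a component whose distance from the end points is at least $\eta$. Take a formula $G$ of depth $O(s)$ with $|G-f|\le\varepsilon$, and put $w=\mathrm{clip}(G/\varepsilon-1)$. Then $w=0$ where $f=0$, and $w=1$ where $f\ge3\varepsilon$. We claim that
$$f(x)=\min\Bigl(\Delta(x),\ \Delta(x)w(x)+R^+(x)w(x+\eta)+R^-(x)w(x-\eta)\Bigr).\tag{4}$$

All three summands are nonnegative, so (4) holds where $\Delta=0$.

Let $x$ lie in a component with $f\equiv0$. Then $w(x)=0$. If $w(x+\eta)\ne0$, then $x$ is within $\eta$ of the right end point, so $R^+(x)=0$. The third summand vanishes in the same way.

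Let $x$ lie in a component with $f\equiv\Delta$. If $x$ is at distance at least $\eta$ from the end points, then $w(x)=1$. If it is within $\eta$ of the left end point, then $w(x+\eta)=1$ and $R^+(x)\ge\Delta(x)$. The right end point is symmetric. This proves (4), whose right side has depth $O(s)$. □

## 4 Inductive Inference Machines

We use the data of [12]. A *datum* of $h$ is a rational tuple $\langle\langle p,\alpha\rangle,\langle q,\beta\rangle\rangle$ with $\alpha,\beta>0$ such that the rectangle $[p-\alpha,p+\alpha]\times[q-\beta,q+\beta]$ meets the graph of $h$. A *presentation* of $h$ is a sequence of data in which every point of the graph lies in arbitrarily small rectangles.

A *machine* is any map from finite sequences of data to guesses. An *inductive inference machine* (IIM) is a computable one. A machine *converges* on a presentation if its guesses are eventually constant.

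For a family of functions $h_c$, call a datum with $p\in I$ *safe* for a compact set $W$ of parameters if $|h_c(x)-q|<\beta$ for all $c\in W$ and all $x\in I\cap[p-\alpha,p+\alpha]$. An *$n$-block* is a finite list of data with $\alpha,\beta<1/n$ whose intervals $[p-\alpha,p+\alpha]$ cover $I$.

The following adaptation of Gold's argument [11] shows why the guesses cannot be algorithms.

**Proposition 2** *No IIM converges to an algorithm for $h$ on every presentation of every constant function $h$ with a recursive real value.*

**Proof.** Suppose that $\mathcal M$ does, and put $h_c\equiv c$. At stage $n$ we have a finite sequence $\sigma$ that is safe for a nondegenerate rational interval $W$. Take two rationals inside $W$, and extend $\sigma$ by safe data to presentations of the two constants. The limits of $\mathcal M$ on them differ. So some finite extension of $\sigma$, safe for a subinterval of $W$, changes the guess. We find one by search, append an $n$-block, and shrink the interval so that all data are safe and its length is below $1/n$.

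The intervals determine a recursive real $c$. The data form a presentation of $h_c$ on which $\mathcal M$ diverges. □

From now on the guesses are forms.

**Definition 4** *Let $g:\mathbb N\to\mathbb N$ be nondecreasing. A machine infers the $B$-elementary functions with overhead $g$ if, on every presentation of every $B$-elementary $h$, it converges to a $B$-form $F$ that expresses $h$ and satisfies $|F|\le g(\mathrm{size}_B(h))$. If $g(s)=s$, it infers shortest forms.*

Fix a recursive integer function $E$ with $E(n)\ge e_n(n)$. A presentation supplies no modulus of continuity, but for tame targets none is needed in the limit.

**Proposition 3** *From a presentation of a tame function $h$ one can uniformly compute rational polygonal functions $h_n$ such that $\|h_n-h\|\le1/n$ for all large $n$.*

**Proof.** For each grid point $j/E(n)\in I$, wait for a datum with $\alpha,\beta\le1/E(n)$ whose first interval contains that point. Assign the value $q$ to the point, and interpolate linearly. Then $h_n(x)$ is a convex combination of numbers within $1/E(n)$ of values $h(x')$ with $|x'-x|\le3/E(n)$.

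The function
$$\rho(t)=\sup\{r\le1:\ |h(x)-h(x')|\le1/(2t)\text{ whenever }|x-x'|\le r\}$$
is positive and definable. By Fact 1, $\rho(n)>3/E(n)$ for large $n$. Then $\|h_n-h\|\le1/(2n)+1/E(n)\le1/n$. □

**Proposition 4** *Let $\mathcal F$ be a nonempty recursive set of forms. Suppose that for each $F\in\mathcal F$ a finite set of forms, called its rivals, can be computed. Then there is an IIM with the following property.*

*Let $h$ be tame, and suppose that some $F\in\mathcal F$ expresses $h$ while none of its rivals approaches $h$. Then, on every presentation of $h$, the IIM converges to a form in $\mathcal F$ that expresses $h$ while none of its rivals expresses $h$.*

**Proof.** For an integer $t$, the number $d_F(t;h_n)$ is computable, since it is a minimum of a maximum of a computable function over rational boxes. Compute a rational $\delta_F(t,n)$ within $1/n$ of it. As $d_F(t;\cdot)$ is $1$-Lipschitz, there is an $n_0$ such that
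$$|\delta_F(t,n)-d_F(t;h)|\le2/n\qquad\text{for all }F,\ t\text{ and }n\ge n_0.\tag{5}$$

Enumerate the pairs $(F,\tau)$ with $F\in\mathcal F$ and integers $\tau\ge2$. Such a pair is *rejected at* $u\ge\tau$ if
$$\delta_F(\tau,u)>2/u,\qquad\text{or}\qquad \delta_{F'}(u,E(u))\le2/E(u)\ \text{ for some rival }F'\text{ of }F.$$
The following IIM repeats its last guess while it waits for data.

```
IIM: M
begin
  n := 2;
  repeat
    find the first pair (F, τ) not rejected at any u with τ ≤ u ≤ n;
    output F;   n := n + 1
  forever
end.
```

Each search ends, because pairs with $\tau>n$ qualify.

Let $F$ be as in the hypothesis. By (1) and (5), the first condition never rejects $(F,\tau)$ when $\tau$ is large. If a rival $F'$ satisfied the second condition for infinitely many $u$, then $d_{F'}(u;h)\le4/E(u)$ infinitely often, and $F'$ would approach $h$. So some pair is never rejected, and the IIM settles on the first such pair $(F_0,\tau_0)$.

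The first condition and (5) give $d_{F_0}(\tau_0;h)=0$, so $F_0$ expresses $h$. A rival that expressed $h$ would satisfy the second condition for all large $u$. Hence $F_0$ has no such rival. □

The next proposition is the source of the lower bounds.

**Proposition 5** *Let $V\subseteq\mathbb R^L$ be an open rational box. Let $h_c(x)$ be computable in $(c,x)\in V\times I$, with every $h_c$ being $B$-elementary. Suppose that*

1. *the recursive points $c$ with $\mathrm{size}_B(h_c)\le s$ are dense in $V$;*
2. *the set of all $c$ with $\mathrm{size}_B(h_c)\le S$ is meager.*

*Then no machine has an overhead $g$ with $g(s)\le S$. An IIM fails already on some $h_c$ with recursive $c$.*

*If $c\mapsto h_c$ is injective and $h_c(x)$ is definable, then a form with fewer than $L$ coefficients expresses $h_c$ only for a meager set of $c$. In particular, condition 2 then holds for every $S<L$.*

**Proof.** Suppose that $\mathcal M$ has such an overhead. List as $N_1,N_2,\dots$ the closed sets
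$$N_{F,t}=\{c\in V:d_F(t;h_c)=0\}$$
for $B$-forms with $|F|\le S$ and integers $t\ge2$. By condition 2 they are nowhere dense.

At stage $n$ we have a finite sequence $\sigma$ that is safe for a closed rational box $W\subset V$ with nonempty interior. Choose an interior point $c$ as in condition 1. Extend $\sigma$ to a presentation of $h_c$ by data safe for $\{c\}$, beginning with an $n$-block. At some time after this block, $\mathcal M$ guesses a $B$-form of size at most $S$. Cut the presentation there. The resulting finite sequence is safe for a neighbourhood of $c$. Inside it, choose the next box, contained in $W$, disjoint from $N_n$ and of diameter less than $1/n$.

The boxes shrink to a point $c^*$, and the data form a presentation of $h_{c^*}$. On it, $\mathcal M$ infinitely often guesses a $B$-form of size at most $S$. By (1), none of these expresses $h_{c^*}$, a contradiction.

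If $\mathcal M$ is computable, all requirements on the next sequence and box are semidecidable. Each stage can then be carried out by search, and $c^*$ is recursive.

For the last assertion, fix $F$ and $t$. All sine arguments are bounded for $|a|\le t$, so the set of pairs $(a,c)$ with zero error on $I$ is definable. On this set $c$ is a function of $a$. Hence the dimension of $N_{F,t}$ is at most the number of coefficients of $F$. A definable subset of $\mathbb R^L$ of dimension less than $L$ is nowhere dense. □

## 5 Inference of Shortest Forms

We now combine the results of Sections 3 and 4.

**Theorem 3** *For every library $B$ there is an IIM that converges, on every presentation of every $B$-elementary function $h$, to a $B$-form expressing $h$. This form is no larger than any regular or sine-free $B$-form expressing $h$.*

*In particular, if $B$ has no sine or has no singular gate, the IIM infers shortest forms.*

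**Proof.** Apply Proposition 4 to the set of $B$-forms. Let the rivals of $F$ be the smaller $B$-forms that are regular or sine-free. If $F$ is a shortest form for $h$, then by Theorem 1 none of its rivals approaches $h$. □

**Example 1** Let $F_k$ be the network with $k$ sine units, in which each unit receives an affine combination of $x$ and all earlier units, and the output is affine. The biases are the phases, so $F_k$ is a regular form. Take $F_0,\dots,F_{k-1}$ as its rivals. Theorem 1 and Proposition 4 show that the least number of units of a sine network is inferable, with no bound on its depth or weights.

**Theorem 4** *Let $B$ contain the sine and a singular gate. There is a constant $C_0$ such that every machine inferring the $B$-elementary functions with overhead $g$ satisfies $g(C_0k)\ge2^k$ for all $k\ge1$. If $B$ contains $\arctan$ or either version of $\arcsin$, no machine has any overhead $g$.*

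*For IIMs, both statements hold even if success is required only on targets with recursive real coefficients.*

**Proof.** The absolute value of a bounded function is available at constant cost. We use either (3) or
$$|u|=R\Bigl(\frac12-\frac1\pi\arcsin\cos\frac{\pi u}{R}\Bigr)\qquad(|u|\le R).$$
So $\max$, $\min$ and $\mathrm{clip}$ are available too.

Let $L=2^k$, $z=2\pi(Lx-\frac12)$ and $b(x)=\max(0,2\cos z-1)$. On $I$, the function $b$ is supported on the disjoint intervals
$$U_j=\{x:|z-2\pi j|\le\pi/3\},\qquad 0\le j<L.$$
Put
$$\nu(x)=\sum_{i=0}^{k-1}2^i\,\mathrm{clip}\bigl(-L\sin(2^{-i}\pi Lx)\bigr).$$
On $U_j$ the $i$-th sine has absolute value at least $2^{-i-1}\ge1/L$, and it is negative exactly when the $i$-th binary digit of $j$ is $1$. So $\nu=j$ on $U_j$. This formula has size $O(k)$.

For $c\in(-1,1)^L$, let $h_c$ equal $c_jb$ on $U_j$ and $0$ elsewhere. Then $h_c=b\cdot P_c(\nu)$, where $P_c$ is the interpolation polynomial with $P_c(j)=c_j$. Thus $h_c$ is $B$-elementary, with recursive coefficients when $c$ is recursive. The family is computable, definable and injective.

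For rational $w$ consider
$$b(x)\,\sin\bigl(w\sin(\nu(x)+1)\bigr).\tag{6}$$
This formula has size at most $C_0k$. It expresses $h_c$ for the recursive vector $c_j=\sin(w\sin(j+1))$. The numbers $\sin1,\dots,\sin L$ are linearly independent over $\mathbb Q$, because $e^{\sqrt{-1}}$ is transcendental. By Kronecker's theorem these vectors $c$ are dense in $[-1,1]^L$. Proposition 5 with $S=L-1$ gives $g(C_0k)\ge L$.

Now let $B$ contain an inverse trigonometric gate. We construct a formula $\zeta$ of size independent of $L$, defined on all of $I$, that equals $z-2\pi j$ on $U_j$.

If $B$ contains a version of $\arcsin$, apply it to $\sin z$ truncated to $[-0.9,0.9]$. Otherwise $B$ contains $\arctan$ and the singular square root. Put $r=\sqrt{|\cos z\,(2-\cos z)|}$ and
$$\zeta=\arctan(\sin z+r)+\arctan(\sin z-r).$$
Where $\cos z\ge0$ we have $(1+i(\sin z+r))(1+i(\sin z-r))=2e^{iz}$. Hence $\zeta\equiv z\pmod{2\pi}$ there. Since $|\zeta|<\pi$, we get $\zeta=z-2\pi j$ on $U_j$.

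Replace $\nu$ in (6) by $(z-\zeta)/(2\pi)$. The size of (6) is now at most a constant $s_0$, and Proposition 5 gives $g(s_0)\ge2^k$ for every $k$. This is impossible. □

**Theorem 5** *For $B=\{\exp,\sin,\sqrt{\ }\}$ some IIM has overhead $C^s$. Hence the optimal overhead for this library is $2^{\Theta(s)}$.*

**Proof.** Take $C$ from Theorem 2. In Proposition 4, let the rivals of $F$ be the $B$-forms $F'$ with $C^{|F'|}<|F|$. By Theorem 2, no rival of a shortest form for $h$ approaches $h$. So the IIM converges to a form $F$ for $h$ such that no shortest form for $h$ is a rival of $F$. This means $|F|\le C^{\mathrm{size}_B(h)}$. The lower bound is Theorem 4. □

Theorems 3 and 4 give the classification.

**Theorem 6** *For every library $B$ the following are equivalent.*

1. *Some IIM infers shortest forms for all $B$-elementary functions.*
2. *Some machine, computable or not, infers them with overhead $2^{o(s)}$.*
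3. *$B$ does not contain both the sine and a singular gate.*

In particular, no bound on the overhead is possible for the elementary functions of [12]. Once the square root and arcsine are confined to the interiors of their domains, shortest forms are inferable exactly.

## 6 Concluding Remarks

The IIM of Proposition 4 can also estimate the coefficients. Given its current pair $(F,\tau)$, subdivide the cube $|a|\le\tau$ dyadically. At stage $n$, accept a subcube if the minimum of the error over it, computed from $h_n$ to within $1/n$, is at most $2/n$. A fixed subcube is eventually always accepted if it contains a zero of the error, and eventually always refused otherwise. Descend for at most $n$ levels, always into the first accepted subcube. Each level of this descent stabilizes, so the centres converge to a vector $a$ with $F(\cdot;a)=h$.

Section 6 of [12] raises the difficulty that real instruments have a fixed precision $\delta$. This is no obstacle if the errors are independent, have mean zero and are bounded by $\delta$, and if the machine may repeat measurements at rational points. In Proposition 3, average $n^2E(n)$ readings at each grid point. By Hoeffding's inequality, some average is off by more than $1/(2n)$ with probability at most
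$$2(E(n)+1)\exp\bigl(-E(n)/(8\delta^2)\bigr).$$
These numbers are summable, so almost surely $\|h_n-h\|\le1/n$ for all large $n$. Thus Theorems 3 and 5 hold with probability one for every target, with no exceptional set of coefficients. Our machines are not efficient, since they use data of tower-like precision.

The convention on phases matters for exact minimality. If a phase has to be supplied by a separate addition, Theorem 3 still gives overhead $3s$. For circuits, exact inference then fails for every library containing the sine. To see this, consider
$$h_c=\sum_{j=1}^k\sin(\omega_jx+\theta_j),\qquad \omega_j\in(j,j+1),\quad\theta_j\in(0,1).$$
By Kronecker's theorem, a dense set of these functions can be written as $\sum_j\sin(\omega_j(x+a))$ with recursive coefficients, using $4k+2$ nodes. Outside a meager set, the last part of Proposition 5 requires $2k$ coefficient sources besides $x$, and hence $2k$ binary nodes. For rationally independent $\omega_j$ one also needs $k$ gates. Indeed, the derivatives of $h_c$ generate a field of transcendence degree $k$ over $\mathbb R(x)$, and each gate adds at most one to this degree. So the generic size is at least $5k+1$, and the argument of Proposition 5 applies for $k\ge2$.

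Two questions remain. The first is whether exact inference is possible for tree formulas when phases are charged separately. The second concerns the size of the loss. Of the $128$ libraries formed from the seven gates of [12], $80$ admit inference of shortest forms and $40$ admit no bound on the overhead. The other eight need at least exponential overhead. Theorem 5 gives a matching upper bound for one of them, and we have not proved an upper bound for the other seven.
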